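\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\CNF}{\textsf{CNF}}
\newcommand{\AND}{\textsf{AND}}
\newcommand{\OR}{\textsf{OR}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}

\title{A Tight Bound on Arc-Consistent Splittings of Pseudo-Boolean Constraints into DNNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some pseudo-Boolean (PB) constraints on $n$ variables need size $2^{\Omega(\sqrt n)}$ in decomposable negation normal form ({\DNNF}), which limits the SAT encodings that start by compiling the constraint. We determine how far this bound extends when the constraint may first be split into a conjunction of {\DNNF}s over its original variables. If propagation between the pieces only has to detect conflicts, the bound fails: polynomial size always suffices. If it has to maintain generalised arc consistency, the bound holds for an explicit class of constraints, and its exponent is optimal: the worst-case total size is $2^{\Theta(\sqrt n)}$. More precisely, $2^{O(k)}$ pieces of size $2^{O(n/k)}n^{O(1)}$ always suffice, while some constraints require $2^{\Omega(k)}$ pieces or a piece of size $2^{\Omega(n/k)}$. When the pieces may share $r$ auxiliary variables, we prove a lower bound of $2^{\Omega(\sqrt{n/(r+1)})}$ for generalised arc consistency.
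\end{abstract}

\section{Introduction}

A pseudo-Boolean constraint (PB-constraint) is a linear inequality with integer coefficients over $0/1$ variables. A SAT solver receives such a constraint as a {\CNF} formula, which should be small and should let unit propagation draw the right conclusions. A basic requirement is that propagation \emph{detects conflicts}, that is, refutes every partial assignment that has no extension to a solution. The usual goal is \emph{generalised arc consistency} (GAC), where it also finds all implied literals on the variables of the constraint.

A common way to obtain GAC is to compile the constraint into an ordered binary decision diagram ({\OBDD}) or a circuit in decomposable negation normal form ({\DNNF}), and to translate the result into clauses \cite{AbioNORM,KuceraS19}. The compilation can be expensive. Hosaka et al.~\cite{HosakaTKY} gave constraints on $n$ variables whose {\OBDD}s have size $2^{\Omega(\sqrt n)}$, and Takenaga et al.~\cite{TakenagaNY} raised the exponent to $n^{1-\varepsilon}$. De Colnet~\cite{deColnet} proved the bound $2^{\Omega(\sqrt n)}$ for {\DNNF}.

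These results assume that the constraint is compiled in one piece. An encoder could instead write it as a conjunction of {\DNNF}s, translate each of them, and let the solver propagate between them. We call such a conjunction a \emph{splitting}. Its pieces may compute arbitrary functions, and unless stated otherwise they mention only the variables of the constraint. Splitting into {\OBDD}s does not avoid the bound of \cite{deColnet}: negating the pieces and taking their disjunction gives a {\DNNF} for the negated constraint, which is again a PB-constraint. But {\DNNF}s cannot be negated efficiently, so this argument says nothing about splitting into {\DNNF}s. Our first result is a lower bound for all such splittings that maintain GAC.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every $k\ge1$ and every even $N\ge4$, there is an explicit PB-constraint $f_{k,N}$ on $n=15kN/2+1$ variables with the following properties.
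\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt]
\item Every GAC splitting of $f_{k,N}$ without shared auxiliary variables has at least $2^{ck}$ pieces, or has a piece of size at least $2^{cN-3}$.
\item If $k=(r+1)N$, so that $N=\Theta(\sqrt{n/(r+1)})$, then every GAC splitting of $f_{k,N}$ with at most $r$ shared auxiliary variables has total size at least $2^{cN-3}$.
\end{enumerate}
\end{theorem}

For $k=N$ this gives total size $2^{\Omega(\sqrt n)}$, whatever the number of pieces. At the end $k=1$ of the trade-off it gives $2^{\Omega(n)}$ for a single {\DNNF}. One might therefore expect the square root to be removable for splittings as well. Our second result shows that it is not. The whole trade-off in (i) is optimal, up to the constants in the exponents and a polynomial factor.

\begin{theorem}\label{thm:upper}
For every $k\ge1$, every PB-constraint on $n$ variables has a GAC splitting, without shared auxiliary variables, into at most $96^k$ pieces of size $2^{O(n/k)}n^{O(1)}$.
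\end{theorem}

Thus, over all PB-constraints on at most $n$ variables, the worst-case size of a smallest GAC splitting is $2^{\Theta(\sqrt n)}$. Our third result shows that GAC cannot be replaced by conflict detection in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:conflict}
Every PB-constraint on $n$ variables has a splitting of total size $n^{O(1)}$, without shared auxiliary variables, that detects conflicts.
\end{theorem}

Some limit on shared variables is necessary in Theorem~\ref{thm:lower}. Clauses are {\DNNF}s, and Bailleux et al.~\cite{BailleuxBR} gave GAC encodings of PB-constraints with polynomially many clauses. By (ii), any method that reaches GAC in polynomial size must, in the worst case, share $\Omega(n/\log^2 n)$ auxiliary variables between its {\DNNF} pieces. We do not know whether the dependence on $r$ in (ii) is optimal. Bessiere et al.~\cite{BessiereKNW} showed that conflict detection and GAC have polynomially related costs when auxiliary variables are unrestricted. Theorems~\ref{thm:lower} and~\ref{thm:conflict} separate the two exponentially for splittings of a single inequality.

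The closest work in technique is that of Chen, Oliveira and Servedio~\cite{ChenOS}, who proved that comparing a sum of binary numbers with a threshold is hard for bounded-depth monotone majority circuits. Their functions have small {\OBDD}s, so their bound does not apply here. Still, two of our constructions follow their hard distributions: a carry that stops at a random digit, and an input divided into sections whose less significant part is set to~$1$. Weights with two non-zero digits come from \cite{HosakaTKY,deColnet}, and expanders were used for {\DNNF} lower bounds in \cite{BovaCMS14}. The upper bound of \cite{ChenOS} guesses carries. For general weights this loses logarithmic factors in the exponent, so we prove Theorem~\ref{thm:upper} differently.

\section{Preliminaries}

\paragraph{Conventions of notation.}
An assignment to a set $X$ of Boolean variables is written in bold and identified with the set of variables that it sets to~$1$. So $\bx\cap Y$ is the restriction of $\bx$ to $Y$. A partial assignment is a consistent set of literals. For Boolean functions, $f\le g$ means that all models of $f$ are models of $g$. Logarithms are in base~$2$, and asymptotic bounds in $n$ assume $n\ge2$.

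\paragraph{Pseudo-Boolean constraints.}
We identify a PB-constraint with its Boolean function. Every PB-constraint on $n$ variables can be written with integer weights and threshold of absolute value $2^{O(n\log n)}$ \cite{MurogaTT}. Complementing variables and dropping those of weight zero has no effect on our results. So a non-constant constraint may be assumed to have the form
\[
w(\bx):=\sum_{x_i\in\bx}w_i\ \le\ \theta ,
\]
with positive integers $w_i$ and an integer $\theta$ such that $0\le\theta<w(X)\le2^{O(n\log n)}$. In this form, every subset of a model is a model. As in \cite{deColnet}, the \emph{threshold models} are those of weight exactly~$\theta$.

\paragraph{Decomposable NNF.}
A {\DNNF} is a circuit of fan-in~$2$ {\AND} and {\OR} gates over literals and constants, in which the two children $g,g'$ of each {\AND} gate satisfy $\var(g)\cap\var(g')=\emptyset$. Here $\var(g)$ is the set of variables in the subcircuit rooted at $g$. The size $|D|$ counts gates and inputs. Fixing variables and existentially quantifying variables do not increase the size \cite{Darwiche}. A disjunction of $q$ {\DNNF}s of size at most $s$ is a {\DNNF} of size at most $q(s+1)$.

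Given an order $x_1,\dots,x_n$, we say that a function has \emph{width} $B$ if it can be evaluated by reading the variables once in this order, with at most $B$ states at each step. Such a function has an {\OBDD}, and hence a {\DNNF}, of size $O(nB)$. Widths multiply under conjunction.

\paragraph{Splittings.}
A \emph{splitting} of a function $f$ over $X$, with a set $U$ of \emph{shared auxiliary variables}, is a list of {\DNNF}s $D_1,\dots,D_m$ over $X\cup U$ such that $f\equiv\exists U.\bigwedge_jD_j$. By default $U=\emptyset$. The $D_j$ are the \emph{pieces}, and $\sum_j|D_j|$ is the \emph{total size}. Auxiliary variables that occur in only one piece need not be counted, since they can be quantified away in that piece.

\emph{Propagation} from a partial assignment $\alpha$ repeats the following step. If some $D_j\wedge\alpha$ is unsatisfiable, it stops with a conflict. Otherwise, if some $D_j\wedge\alpha$ entails a literal outside $\alpha$, it adds this literal to $\alpha$. The splitting \emph{detects conflicts} if propagation reaches a conflict from every $\alpha$ over $X$ for which $f\wedge\alpha$ is unsatisfiable. It is \emph{GAC} if moreover, from every other $\alpha$ over $X$, propagation derives all literals over $X$ entailed by $f\wedge\alpha$.

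Suppose that each piece is translated into {\CNF} with its own fresh variables. Whatever the translation, unit propagation derives no more on $X\cup U$ than the process above. With the polynomial-size translation of \cite{KuceraS19} it derives just as much. Our lower and upper bounds therefore both describe the resulting {\CNF} encodings.

\begin{example}\label{ex:amo}
Split $x_1+x_2+x_3\le1$ into $D_1\equiv(x_1+x_2+x_3\ne2)$ and $D_2\equiv(x_1+x_2+x_3\ne3)$. From $\{x_1,x_2\}$, the first piece derives $x_3$ and the second reports a conflict. This splitting detects conflicts. It is not GAC, because nothing is derived from $\{x_1\}$.
\end{example}

\paragraph{Rectangle covers.}
A \emph{rectangle} for a partition $(X_1,X_2)$ of $X$ is the conjunction of a function over $X_1$ and a function over $X_2$. If it accepts $\bx$ and $\bx'$, then it accepts $(\bx\cap X_1)\cup(\bx'\cap X_2)$. For $Y\subseteq X$, the partition and the rectangle are \emph{$Y$-balanced} if $|Y|/3\le|X_1\cap Y|\le2|Y|/3$. We need the following standard variant of a theorem of Bova et al.~\cite{BovaCMS16}, and include its proof.

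\begin{lemma}\label{lem:cover}
Let $D$ be a {\DNNF} over $X$, and let $Y\subseteq X$ have size a positive multiple of~$3$. Then $D$ is equivalent to a disjunction of at most $2|D|$ $Y$-balanced rectangles, possibly for different partitions.
\end{lemma}
\begin{proof}
Call a node $g$ large if $|\var(g)\cap Y|>2|Y|/3$. Inputs are not large. If the output is not large, then $D$ is itself a $Y$-balanced rectangle with $X_1\supseteq\var(D)$.

Otherwise, take a model of $D$ and descend from the output through satisfied nodes, choosing at each {\AND} gate a child with the most variables of $Y$. Stop at the first wire from a large gate $h$ to a child $g$ that is not large. We define one rectangle for each of the at most $2|D|$ wires reached in this way. If $h$ is an {\AND} gate, let $X_1=\var(g)$. If $h$ is an {\OR} gate, choose $X_1$ with $\var(g)\subseteq X_1\subseteq\var(h)$ and $|X_1\cap Y|=2|Y|/3$. Both choices are $Y$-balanced.

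For a path $\pi$ that starts at the output and ends with this wire, let $\rho_\pi$ be the conjunction of the off-path children of the {\AND} gates preceding $g$ on $\pi$. By decomposability, $\rho_\pi$ has no variable in $X_1$. So $g\wedge\bigvee_\pi\rho_\pi$ is a rectangle. It implies $D$, and it accepts every model whose descent stops at this wire.
\end{proof}

\section{Reduction to Blocking the Non-Models}

In this section we replace propagation by a condition on individual circuits. Throughout, $f$ is a constraint $w(\bx)\le\theta$ over $X$ with positive weights and $\theta\ge0$.

\begin{definition}
A {\DNNF} $D$ \emph{blocks} an assignment $\ba$ if no model of $D$ contains $\ba$. A \emph{blocking family} for $f$ is a set of {\DNNF}s $D\ge f$ over $X$ such that every non-model of $f$ is blocked by one of them.
\end{definition}

\noindent Blocking is stronger than rejecting. In Example~\ref{ex:amo}, $D_1$ rejects $\{x_1,x_2\}$ but does not block it.

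\begin{lemma}\label{lem:blocktogac}
A blocking family for $f$ is a GAC splitting of $f$.
\end{lemma}
\begin{proof}
The conjunction of the family is clearly $f$. Let $\ba$ be the set of variables set to $1$ by a partial assignment $\alpha$. If $f\wedge\alpha$ is unsatisfiable, then $\ba$ is a non-model, and a piece that blocks it gives a conflict. Otherwise $\ba$ is a model. The new literals entailed by $f\wedge\alpha$ are then the $\neg x$ for which $x$ is unassigned and $\ba\cup\{x\}$ is a non-model. A piece that blocks $\ba\cup\{x\}$ derives $\neg x$.
\end{proof}

For a converse we must prevent the pieces from passing information through the variables of $X$. We do so with a variable that switches the constraint on, a device also used in \cite[Section~4.1]{KuceraS20}. Given $M\ge w(X)$, let $f^+$ be the PB-constraint
\begin{equation}\label{eq:switch}
w(\bx)+Mx_0\le\theta+M .
\end{equation}
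It equals $f$ when $x_0=1$, and it is always true when $x_0=0$.

\begin{lemma}\label{lem:gactoblock}
Suppose that $f^+$ has a GAC splitting with $r$ shared auxiliary variables and $m$ pieces of size at most $s$. Then $f$ has a blocking family of at most $((2r+1)m)^{r+1}$ {\DNNF}s, each of size at most $(r+1)(s+1)$.
\end{lemma}
\begin{proof}
Let $\ba$ be a non-model of $f$, and let $\alpha$ set the variables of $\ba$ to $1$ and leave all others unassigned. Then $f^+\wedge\alpha$ is satisfiable, and the only new literal it entails is $\neg x_0$. Propagation is sound and the splitting is GAC. So propagation derives literals $\ell_1,\dots,\ell_q$, where $\ell_q=\neg x_0$ and the others are on distinct variables of $U$. In particular $q\le r+1$. Let $D_{j_i}$ be the piece that derives $\ell_i$, so that
\begin{equation}\label{eq:step}
D_{j_i}\wedge\alpha\wedge\ell_1\wedge\dots\wedge\ell_{i-1}\models\ell_i .
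\end{equation}
In $D_{j_i}$, make the literals $x_0,\ell_1,\dots,\ell_{i-1},\neg\ell_i$ true and quantify the remaining variables of $U$ existentially. Call the result $E_i$. Then $E=E_1\vee\dots\vee E_q$ is a {\DNNF} over $X$ of size at most $(r+1)(s+1)$, and by \eqref{eq:step} it blocks $\ba$.

Any model $\bx$ of $f$ extends to a common model of all the pieces with $x_0=1$. This extension falsifies $\ell_q$. If $\ell_i$ is the first literal that it falsifies, then $\bx$ satisfies $E_i$. Hence $E\ge f$.

Finally, $E$ depends only on the sequence of pairs $(j_i,\ell_i)$. There are at most $(2r+1)m$ possible pairs. Padding each sequence to length $r+1$ by repeating its last pair shows that there are at most $((2r+1)m)^{r+1}$ sequences.
\end{proof}

\section{Restriction to Threshold Models on an Expander}
\label{sec:gadget}

We now define a PB-constraint and a distribution on its non-models such that every small {\DNNF} accepting its threshold models fails to block with constant probability.

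There is a constant $0<\eta\le1$ such that, for every even $N\ge4$, one can construct in polynomial time a $3$-regular graph $G$ on $V=\{0,\dots,N-1\}$ in which at least $\eta|S|$ edges leave every set $S$ of at most $N/2$ vertices. For large $N$ this follows from \cite{Alon}, and for the remaining $N$ any connected $3$-regular graph will do. The set $X=Y\cup Z\cup\hat Z$ has $15N/2$ variables:
\begin{itemize}[topsep=2pt]
\item $Y$ contains a variable $y_{uv}$ of weight $4^u+4^v$ for each of the $3N/2$ edges $uv$;
\item $Z$ contains variables $z_{v,1},z_{v,2},z_{v,3}$ of weight $4^v$ for each vertex $v$;
\item $\hat Z$ contains variables $\hat z_{v,1},\hat z_{v,2},\hat z_{v,3}$ of weight $4^v$ for each vertex $v$.
\end{itemize}
The threshold is $\theta=6\sum_v4^v$. Note that $w(X)=9\sum_v4^v<4^{N+1}$.

An assignment $\by\subseteq Y$ is a subgraph of $G$, with degrees $\deg_\by(v)$. Put
\[
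\bz(\by)=\{z_{v,i}: i\le3-\deg_\by(v)\},\qquad \bx(\by)=\by\cup\bz(\by)\cup\hat Z .
\]
Each power $4^v$ is counted six times in $w(\bx(\by))$, so $\bx(\by)$ is a threshold model.

\begin{definition}
Let $\by\subseteq Y$ and $z=z_{v,i}\in Z\setminus\bz(\by)$. The assignment $\ba(\by,z)$ is obtained from $\bx(\by)$ by adding $z$ and removing, for each $u<v$, the following three variables: the $z_{u,j}$ with $j\le3-\deg_\by(u)$ and the $\hat z_{u,j}$ with $j\le\deg_\by(u)$. We write $\mu$ for the distribution of $\ba(\by,z)$ when $(\by,z)$ is uniform among all such pairs.
\end{definition}

\noindent The weight of $\ba(\by,z)$ is $\theta+4^v-3\sum_{u<v}4^u=\theta+1$. Order the variables $z_{v,i}$ of $Z$ by decreasing $v$, and then by increasing $i$. With $\prec$ denoting this order,
\begin{equation}\label{eq:contain}
\ba(\by,z)\ \subseteq\ \by\cup\hat Z\cup\{z\}\cup\{z'\in\bz(\by):z'\prec z\}.
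\end{equation}

\begin{example}
Let $G=K_4$ and $\by=\{y_{01},y_{12}\}$. Below, the columns stand for $4^3,4^2,4^1,4^0$, and the rows count the contributions of $Y$, $Z$ and $\hat Z$.
\[
\bx(\by):\begin{pmatrix}0&1&2&1\\3&2&1&2\\3&3&3&3\end{pmatrix}
\qquad
\ba(\by,z_{2,3}):\begin{pmatrix}0&1&2&1\\3&3&0&0\\3&3&1&2\end{pmatrix}
\]
The weights are $\theta=510$ and $511$.
\end{example}

Call a set $\mathcal C$ of subgraphs \emph{local} for a partition $(X_1,X_2)$ of $X$ if, for $j\in\{1,2\}$ and all $\by,\by'\in\mathcal C$,
\[
\by\cap X_j=\by'\cap X_j\quad\Longrightarrow\quad\bz(\by)\cap X_j=\bz(\by')\cap X_j .
\]
Expansion forces local sets to be small. Define $\gamma>0$ by $2^{-2\gamma}=(7/8)^{\eta/96}$.

\begin{lemma}\label{lem:local}
If $\mathcal C$ is local for a $Y$-balanced partition, then $|\mathcal C|\le2^{|Y|-2\gamma N}$.
\end{lemma}
\begin{proof}
For $j\in\{1,2\}$, let $V_j$ be the set of vertices whose three edges are in $X_j$, and let $V_0$ be the set of the other vertices. Choose $j\in\{1,2\}$ with $|V_j|\le N/2$. The edges leaving $V_j$ end in $V_0$, so $\eta|V_j|\le3|V_0|$. At least $N/2$ edges are in $X_j$, and both ends of each lie in $V_j\cup V_0$, so $|V_j|+|V_0|\ge N/3$. Together these give $|V_0|\ge\eta N/12$.

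For at least half of the $v\in V_0$, the variable $z_{v,1}$ lies on the same side, say $X_1$. Among these vertices, choose greedily an independent set $I$ with $|I|\ge\eta N/96$. Observe that $z_{v,1}\notin\bz(\by)$ if and only if $\deg_\by(v)=3$. By locality, for each $v\in I$ there is a function of $\by\cap X_1$ that predicts whether $\deg_\by(v)=3$ and is correct on all of $\mathcal C$.

Now draw $\by\subseteq Y$ uniformly. For $v\in I$, let $d_v\in\{1,2\}$ be the number of edges at $v$ that lie in $X_1$, and let $\xi_v\in\{0,1\}$ indicate that all of them are in $\by$. Condition on $\by\cap X_1$, which fixes the $\xi_v$ and the predictions. If $\xi_v=1$, the event $\deg_\by(v)=3$ has probability $2^{d_v-3}\le1/2$, so the prediction for $v$ is wrong with probability at least $2^{d_v-3}$. No edge meets two vertices of $I$. Hence these errors are conditionally independent, and the $\xi_v$ are independent with mean $2^{-d_v}$. It follows that
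\[
\Pr[\by\in\mathcal C]\le\mathbb E\prod_{v\in I}\bigl(1-\xi_v2^{d_v-3}\bigr)=(7/8)^{|I|}\le2^{-2\gamma N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gadget}
There is a constant $\delta>0$, independent of $N$, with the following property. If a {\DNNF} $D$ over $X$ has size at most $2^{\gamma N-2}$ and accepts all threshold models, then $\Pr_{\ba\sim\mu}[D\text{ blocks }\ba]\le1-\delta$.
\end{lemma}
\begin{proof}
For $\by\subseteq Y$, let $\Gamma(\by)$ be the set of $z\in Z\setminus\bz(\by)$ such that $D$ does not block $\ba(\by,z)$. Cover $D$ by $Y$-balanced rectangles using Lemma~\ref{lem:cover}. Fix a rectangle $R$ of the cover, with partition $(X_1,X_2)$, and a set $\Gamma\subseteq Z$. We claim that
\[
\mathcal C_{R,\Gamma}=\{\by: R\text{ accepts }\bx(\by)\text{ and }\Gamma(\by)=\Gamma\}
\]
is local for this partition. If not, two members $\by,\by'$ agree on some $X_j$ while $\bz(\by)$ and $\bz(\by')$ do not. Let $z$ be the $\prec$-first variable of $Z\cap X_j$ on which they differ, and assume by symmetry that $z\in\bz(\by')\setminus\bz(\by)$. The assignment equal to $\bx(\by')$ on $X_j$ and to $\bx(\by)$ elsewhere satisfies $R$, and hence $D$. It contains the right-hand side of \eqref{eq:contain}, so $z\in\Gamma(\by)$. But $z\notin\Gamma(\by')$, because $z\in\bz(\by')$. This contradicts $\Gamma(\by)=\Gamma(\by')$ and proves the claim.

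Choose $0<\varepsilon\le1/2$ with $3H(\varepsilon)\le\gamma$, where $H$ is the binary entropy function. As $|Z|=3N$, at most $2^{\gamma N}$ sets $\Gamma\subseteq Z$ have size at most $\varepsilon|Z|$. By Lemma~\ref{lem:local}, the proportion of $\by$ with $|\Gamma(\by)|\le\varepsilon|Z|$ is therefore at most
\[
2|D|\cdot2^{\gamma N}\cdot2^{-2\gamma N}\le1/2 .
\]
So at least $\frac{\varepsilon}{2}2^{|Y|}|Z|$ of the at most $2^{|Y|}|Z|$ pairs $(\by,z)$ give an assignment that is not blocked. Take $\delta=\varepsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We amplify Lemma~\ref{lem:gadget} by placing $k$ copies of its constraint at different scales. Take $k$ disjoint copies of the variables of Section~\ref{sec:gadget}, write their assignments as $(\bx^1,\dots,\bx^k)$, and put $Q=4^{N+1}$. Let $g_{k,N}$ be the PB-constraint
\begin{equation}\label{eq:hard}
\sum_{i=1}^kQ^{k-i}\,w(\bx^i)\ \le\ (\theta+1)\sum_{i=1}^kQ^{k-i}-1 .
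\end{equation}
Its weights add up to less than $Q^k$. We define $f_{k,N}=g_{k,N}^+$ by \eqref{eq:switch} with $M=Q^k$. This constraint has $15kN/2+1$ variables, and each of its weights has at most two non-zero binary digits.

\begin{lemma}\label{lem:product}
A blocking family for $g_{k,N}$ whose members have size at most $2^{\gamma N-2}$ has at least $2^{\delta k}$ members.
\end{lemma}

\noindent We first deduce the theorem, with $c=\min(\gamma,\delta)/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a GAC splitting of $f_{k,N}$ into $m$ pieces, the largest of size $s$, in which $r'$ shared auxiliary variables occur. By Lemmas~\ref{lem:gactoblock} and~\ref{lem:product},
\[
(r'+1)(s+1)>2^{\gamma N-2}\qquad\text{or}\qquad((2r'+1)m)^{r'+1}\ge2^{\delta k}.
\]
For $r'=0$ we get $s\ge2^{\gamma N-3}$ or $m\ge2^{\delta k}$, which proves (i).

For (ii), let $\sigma$ be the total size. Then $m,s,r'\le\sigma$ and $r'\le r$. So $4\sigma^2>2^{\gamma N-2}$ or $(3\sigma^2)^{r+1}\ge2^{\delta(r+1)N}$. In both cases $\sigma\ge2^{cN-3}$.
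\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Draw $\ba^1,\dots,\ba^k$ independently from $\mu$. Each has weight $\theta+1$, so $\ba=(\ba^1,\dots,\ba^k)$ violates \eqref{eq:hard}. Fix a member $D$ of the family. Let $D^i$ be the {\DNNF} on the $i$th copy obtained from $D$ by fixing the earlier copies to $\ba^1,\dots,\ba^{i-1}$ and all variables of the later copies to~$1$.

The later copies contribute at most $(Q-1)\sum_{j>i}Q^{k-j}=Q^{k-i}-1$. So when the $i$th copy receives a threshold model, the left-hand side of \eqref{eq:hard} is at most
\[
(\theta+1)\sum_{j<i}Q^{k-j}+\theta Q^{k-i}+Q^{k-i}-1=(\theta+1)\sum_{j\le i}Q^{k-j}-1 ,
\]
and \eqref{eq:hard} holds. Since $D\ge g_{k,N}$, the circuit $D^i$ accepts all threshold models. By Lemma~\ref{lem:gadget}, for every value of $\ba^1,\dots,\ba^{i-1}$, it blocks $\ba^i$ with probability at most $1-\delta$.

A model of $D^i$ containing $\ba^i$ yields a model of $D$ containing $\ba$. Thus $D$ blocks $\ba$ only if $D^i$ blocks $\ba^i$ for every $i$, which has probability at most $(1-\delta)^k\le2^{-\delta k}$. Some member of the family always blocks $\ba$, so there are at least $2^{\delta k}$ members.
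\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:blocktogac} it suffices to build a blocking family. We group the non-models $\ba$ according to a \emph{sketch} of $O(k)$ bits and handle each group separately. A piece must reject all supersets of $\ba$. Arithmetic modulo a random prime can reject them if there are not too many. The piece therefore applies this test only to the heaviest variables, up to the first point where it has seen noticeably more ones than the sketch announces. In a superset of $\ba$, these extra ones weigh enough for a rough estimate of the lighter variables to suffice.

Let $f$ be a non-constant constraint $w(\bx)\le\theta$ with $w_1\ge\dots\ge w_n>0$. Widths refer to this order. We may assume $k\le n$. Put $b=\lceil n/k\rceil$ and cut $x_1,\dots,x_n$ into $k$ non-empty consecutive \emph{segments} of at most $b$ variables. Let $P_t$ be the union of the first $t$ segments, with $P_0=\emptyset$ and $P_{k+1}=P_k=X$. For $1\le t\le k$, let $\tau_t$ be the smallest weight in $P_t$, let $\lambda_t$ be the largest power of $2$ dividing $t$, and put
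\[
I_t=P_t\setminus P_{t-\lambda_t},\qquad h_t=b/\lambda_t,\qquad u_t=h_t\tau_t .
\]
The numbers $h_t$ and $u_t$ need not be integers. The $I_t$ are the intervals of a Fenwick tree \cite{Fenwick}, and $|I_t|\le b\lambda_t$.

\begin{definition}
The \emph{sketch} of an assignment $\ba$ consists of the integers
\[
\kappa_t=\bigl\lceil|\ba\cap I_t|/h_t\bigr\rceil\quad\text{and}\quad\omega_t=\bigl\lfloor w(\ba\setminus P_t)/u_t\bigr\rfloor\qquad(1\le t\le k).
\]
\end{definition}

\noindent Longer intervals are measured more precisely. This choice is what avoids a logarithmic factor in the exponents of the next two lemmas.

\begin{lemma}\label{lem:sketches}
There are at most $48^k$ distinct sketches.
\end{lemma}

\begin{lemma}\label{lem:piece}
For each sketch there is a distribution over {\DNNF}s $D\ge f$ of size $2^{O(b)}n^{O(1)}$ under which each non-model with this sketch is blocked with probability at least $1-2^{-b}$.
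\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each sketch, draw $k+1$ independent {\DNNF}s from Lemma~\ref{lem:piece}. The probability that some non-model is left unblocked is at most $2^n2^{-b(k+1)}\le1/2$. So there is a blocking family of at most $(k+1)48^k\le96^k$ {\DNNF}s of size $2^{O(n/k)}n^{O(1)}$, and Lemma~\ref{lem:blocktogac} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketches}]
We have $0\le\kappa_t\le\lambda_t^2$, which leaves at most $2\lambda_t^2$ values for $\kappa_t$. We choose the $\omega_t$ in decreasing order of $t$, starting from $\omega_k=0$. The value $\omega_{t+1}$ confines $w(\ba\setminus P_{t+1})$ to an interval of length $u_{t+1}\le b\tau_t$, and segment $t+1$ weighs at most $b\tau_t$. So $w(\ba\setminus P_t)$ is confined to an interval of length $2b\tau_t=2\lambda_tu_t$. This leaves at most $2\lambda_t+1\le3\lambda_t$ values for $\omega_t$. Finally $\prod_t\lambda_t$ is the largest power of $2$ dividing $k!$, which is at most $2^k$. The number of sketches is thus at most $\prod_t6\lambda_t^3\le48^k$.
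\end{proof}

For Lemma~\ref{lem:piece} we need a modular test with one-sided error. It comes from the known reduction of an inequality to polynomially many equalities \cite{Hofmeister,HansenP}.

\begin{lemma}\label{lem:prime}
Let $g$ be a PB-constraint over a set $P$ of at most $n$ variables, and let $0<\varepsilon<1$. There is a random function $\tilde g$ over $P$ that accepts each non-model of $g$ with probability at most $\varepsilon$. It always satisfies $\tilde g\ge g$, and it is a disjunction of $n^{O(1)}$ functions of width $(n/\varepsilon)^{O(1)}$ in any order.
\end{lemma}
\begin{proof}
This is trivial for constant $g$. Otherwise write $g$ as $\sum_{x_i\in\bx}v_i\le T$ in the form given in the preliminaries, and take $L=O(n\log n)$ with $2^L>T$. For $0\le j\le L$ put
\[
d_j(\bx)=\lfloor T/2^j\rfloor-\sum_{x_i\in\bx}\lceil v_i/2^j\rceil .
\]
Comparing the roundings term by term gives $d_j(\bx)\le2d_{j+1}(\bx)+n+1$. Also $d_L(\bx)\le0$. If $\bx$ is a model, then $d_0(\bx)\ge0$, and the largest $j$ with $d_j(\bx)\ge0$ satisfies $d_j(\bx)\le n-1$. If $\bx$ is a non-model, then all $d_j(\bx)$ are negative. Therefore
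\[
\Pi(\bx)=\prod_{j=0}^{L}\prod_{a=0}^{n-1}(d_j(\bx)-a)
\]
vanishes exactly on the models. It has $n^{O(1)}$ bits, so its non-zero values have at most $K=n^{O(1)}$ prime divisors. Draw $p$ uniformly from the first $\lceil K/\varepsilon\rceil$ primes, and let $\tilde g$ accept $\bx$ when $p$ divides $\Pi(\bx)$. This is a disjunction over $j$ of conditions on $d_j(\bx)\bmod p$, each of width $p=(n/\varepsilon)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:piece}]
Fix the sketch. Say that $\bx$ is \emph{crowded at $t$} if $|\bx\cap I_t|>(\kappa_t+2)h_t$. For $1\le t\le k+1$, let $J_t$ be the set of positive integers met when starting from $t-1$ and repeatedly replacing $j$ by $j-\lambda_j$. For instance $J_8=\{7,6,4\}$ and $J_1=\emptyset$. The intervals $I_j$ with $j\in J_t$ partition $P_{t-1}$, and their $\lambda_j$ are distinct. We use three kinds of tests.
\begin{itemize}[topsep=2pt]
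\item For $t\le k+1$, the test $C_t$ requires that $\bx$ is not crowded at any $j\in J_t$ and, if $t\le k$, that it is crowded at $t$. One counter serves all the disjoint intervals $I_j$ and a second serves $I_t$. So $C_t$ has width $O(n^2)$.
\item For $t\le k$, the test $g_t$ is the PB-constraint $w(\bx\cap P_t)\le\theta-(\omega_t-1)u_t$, whose threshold may be rounded down. We put $g_{k+1}=f$.
\item For $t\le k$, the test $B_t$ is $\sum_{x_i\in\bx\setminus P_t}\lceil nw_i/u_t\rceil<n\omega_t$. Since $w_i\le\tau_t$ outside $P_t$, each term is at most $n^2$. So $B_t$ has width $O(n^3)$.
\end{itemize}
Apply Lemma~\ref{lem:prime} to each $g_t$, with $P=P_t$ and $\varepsilon=2^{-17b}/(k+1)$, and define
\[
D\ \equiv\ \bigvee_{t=1}^{k}B_t\ \vee\ \bigvee_{t=1}^{k+1}(C_t\wedge\tilde g_t).
\]
Distributing each $C_t$ over the disjunction $\tilde g_t$ expresses this as a disjunction of $n^{O(1)}$ functions of width $2^{O(b)}n^{O(1)}$. This gives a {\DNNF} of the required size.

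\smallskip\noindent\emph{All models are accepted.}
Let $\bx$ be a model of $f$. If it is nowhere crowded, it satisfies $C_{k+1}\wedge g_{k+1}$. Otherwise let $t$ be the first index at which it is crowded, so that it satisfies $C_t$. If $w(\bx\setminus P_t)\ge(\omega_t-1)u_t$, then it satisfies $g_t$. If not, it satisfies $B_t$, because rounding adds at most $n$ to the sum. As $\tilde g_t\ge g_t$ for all $t$, we always have $D\ge f$.

\smallskip\noindent\emph{The exact tests reject all supersets.}
Let $\ba$ be a non-model with the given sketch, and let $\bx\supseteq\ba$. Then $w(\bx\setminus P_t)\ge\omega_tu_t$ for all $t\le k$, so $\bx$ fails every $B_t$. We claim that if $\bx$ satisfies $C_t$, then it fails $g_t$. This is clear for $t=k+1$. For $t\le k$, we know that $\bx$ is crowded at $t$ while $|\ba\cap I_t|\le\kappa_th_t$. So $\bx\setminus\ba$ has more than $2h_t$ variables in $P_t$, each of weight at least $\tau_t$. Hence
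\[
w(\bx\cap P_t)>w(\ba)-w(\ba\setminus P_t)+2u_t>\theta-(\omega_t+1)u_t+2u_t=\theta-(\omega_t-1)u_t ,
\]
as claimed.

\smallskip\noindent\emph{The modular tests see few inputs.}
Fix $t$. We count the possible sets $\bx\cap P_t$ when $\bx\supseteq\ba$ satisfies $C_t$. Let $j\in J_t$ and $\lambda_j=2^\ell$. Since $\bx$ is not crowded at $j$ and $|\ba\cap I_j|>(\kappa_j-1)h_j$, the set $(\bx\setminus\ba)\cap I_j$ has at most $3b/2^\ell$ elements. For $0<\rho\le1$ and any real $q\ge0$, the number of subsets of $I_j$ with at most $q$ elements is at most $\rho^{-q}(1+\rho)^{|I_j|}$. With $\rho=4^{-\ell}$ and $|I_j|\le b2^\ell$, this leaves at most $2^{6b\ell/2^\ell}e^{b/2^\ell}$ choices for $\bx\cap I_j$. Segment $t$, if it exists, allows at most $2^b$ further choices. As the $\lambda_j$ are distinct, the total is at most
\[
2^b\prod_{\ell\ge0}2^{6b\ell/2^\ell}e^{b/2^\ell}=2^{13b}e^{2b}\le2^{16b}.
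\]
Each of these sets is a non-model of $g_t$, so $\tilde g_t$ accepts it with probability at most $\varepsilon$. By the union bound, $D$ accepts some superset of $\ba$ with probability at most $(k+1)2^{16b}\varepsilon=2^{-b}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conflict}}

Once the constraint is violated, the pieces may set the remaining variables one at a time before they report a conflict. No single piece then has to block anything, and the following weaker pieces are enough. Let $f$ be a non-constant constraint $w(\bx)\le\theta$ in the form given in the preliminaries, and call $\ex(\bx)=w(\bx)-\theta$ the \emph{excess} of $\bx$.

\begin{lemma}\label{lem:band}
For each integer $0\le j\le\log w(X)$ there is a {\DNNF} $E_j\ge f$ of size $n^{O(1)}$ that rejects every $\bx$ with $2^j\le\ex(\bx)\le n2^{j+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conflict}]
The pieces are the $O(n\log n)$ circuits $E_j$. A non-model $\bx$ is rejected by $E_j$ for $j=\lfloor\log\ex(\bx)\rfloor$, so their conjunction is $f$.

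Suppose that $f\wedge\alpha$ is unsatisfiable and that propagation from $\alpha$ ends at $\beta$ without a conflict. Then $\beta$ is not a total assignment. Let $\ba$ be the set of variables that $\beta$ sets to $1$, so that $\ex(\ba)\ge1$. Let $x_i$ be a heaviest unassigned variable, and put $\Delta=\ex(\ba\cup\{x_i\})$. Every completion of $\beta$ with $x_i=1$ has excess between $\Delta$ and $\ex(\ba)+nw_i\le n\Delta$. So for $j=\lfloor\log\Delta\rfloor$ we have $E_j\wedge\beta\models\neg x_i$. This contradicts the assumption that propagation has ended.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Put $v(\bx)=\sum_{x_i\in\bx}\lfloor nw_i/2^j\rfloor$, so that
\[
nw(\bx)/2^j-n<v(\bx)\le nw(\bx)/2^j .
\]
Let $A$ be the set of integers $a$ with $n\theta/2^j<a\le n\theta/2^j+2n^2$. Models of $f$ have $v(\bx)\notin A$, and assignments with $2^j\le\ex(\bx)\le n2^{j+1}$ have $v(\bx)\in A$. We let $E_j$ accept $\bx$ when $\Pi(\bx)=\prod_{a\in A}(v(\bx)-a)$ is non-zero.

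The non-zero values of $\Pi$ have $n^{O(1)}$ bits, and hence at most $K=n^{O(1)}$ prime divisors. So $\Pi(\bx)\ne0$ if and only if one of the first $K+1$ primes $p$ does not divide $\Pi(\bx)$. For a fixed $p$ this condition depends only on $v(\bx)\bmod p$, so it has width $p=n^{O(1)}$. The disjunction over $p$ is the required {\DNNF}.
\end{proof}

\end{document}
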